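\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{informal}{Theorem}
\newcommand{\Dem}{\mathcal D}

\title{The Cost of a Public Fork in Proof-of-Useful-Work}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Pass's competitive model of proof of useful work, the work behind one block costs an attacker the full block reward. This holds even in the regime, ``Duplexia,'' where part of the reward reaches buyers of inference as a subsidy and is not wasted. But the subsidy is advanced by miners who expect their blocks to survive. We ask what an attack costs when they can see it coming.

We study a game in which an attacker publicly mines a fork against a longest-chain protocol at fixed difficulty, miners enter and exit freely, and success makes the token worthless. The attacker cannot commit and pays no bribes. His gain may be private, in which case we impose a dominance restriction on beliefs. Let $w$ be the market price of one block's work when the network runs at the lowest speed he accepts. In \emph{every} equilibrium, gaining $N$ blocks costs $Nw+O(1)$ if $w>0$, and $o(N)$ if $w=0$. For a sufficiently patient attacker in pure Duplexia, $w$ is exactly the cost of the overhead of making inference count as mining, so the subsidy adds nothing to the cost per block. In every regime, the average of $w$ over all speeds equals the social cost of running the chain. Against patient attackers and deep forks, a Duplexia chain is therefore beaten in both security and social cost by a classical proof-of-work chain with a suitable reward.
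\end{abstract}

\section{Introduction}

A Nakamoto blockchain \cite{Nak} is protected by the cost of redoing its work. Under free entry miners spend the whole block reward, so whoever replaces a block must spend that much again \cite{Bud}. In a proof-of-useful-work (PoUW) system, mining has a second output, such as machine-learning inference, that can be sold \cite{KW}. The usual worry is that an attacker can sell it too.

Pass \cite{Pass} answers this worry with a competitive model. Let $B$ be the dollar value of the block reward. He proves that at equilibrium prices half of one period's hashrate costs $B/2$ net of inference revenue, whatever the technology. Equivalently, the work behind a block costs $B$. In the regime he calls \emph{Duplexia}, competition passes part of $B$ to inference buyers as a discount, and an attacker who sells inference must match that discount. Duplexia thus appears to provide $B$ dollars of security for less than $B$ dollars of waste.

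\paragraph{Does the subsidy survive the attack?}
Miners sell inference below cost only because they expect to be paid for their blocks. If they expect those blocks to be orphaned, they stop. The inference price then recovers and the attacker's revenue rises. So the attacker has a reason to be seen.

On its own, this observation only suggests a pessimistic equilibrium alongside an optimistic one. Miners who stay keep the attack expensive, and may thereby deter it. The question is whether \emph{any} equilibrium forces the attacker to keep paying the subsidy.

\paragraph{Summary of results.}
For a patient attacker, none does, apart from an amount that is negligible for deep forks. We determine the cost per block at every attack speed and show that these costs integrate to the social cost of the chain.

\subsection{Modeling a Public Fork}

We measure \emph{speed} in blocks per period, so the network normally runs at speed $1$. Pass's economy determines a nondecreasing function $\kappa(x)$, the net price of one block's work when the network runs at speed $x$. His attack-cost theorem says that $\kappa(1)=B$. In Duplexia a slower network produces less inference and sells it at a higher price, so $\kappa(x)<B$ for $x<1$ in the pure-duplex case.

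An attacker gains $V$ if his fork makes up $N$ blocks on the main chain. After each block he quits or chooses a speed of at least $\sigma$. The parameter $\sigma\in(0,1]$ is the only form of impatience in the model. Miners observe the fork and its speed, and they mine the main chain whenever this pays. Difficulty is fixed, and as in \cite{Pass} a successful attack makes the token worthless.

Miners need not know $V$. We require only that, after watching the attacker spend money, they disregard values of $V$ that could never have repaid the expense. We call this the \emph{dominance restriction}. It is vacuous when $V$ is known.

\subsection{The Main Theorem}

\begin{informal}[Informal; see Theorem~\ref{thm:main}]
Let $w=\kappa(\sigma)$ and $N\ge2$. In every equilibrium satisfying the dominance restriction, an attacker with $V<Nw$ never succeeds, and one with $V>Nw+\Gamma$ attacks and expects to net at least $V-Nw-\Gamma$. Here
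\[
\Gamma=2(B-w)\min\Bigl\{\frac Bw,\ \frac N{\ln N}+\sqrt N\Bigr\}.
\]
\end{informal}

Call the attacker \emph{patient} if he accepts a speed that the unsubsidized demand for inference can support. Table~\ref{tab} gives $w$ in this case. It uses Pass's inference overhead $\alpha$, security overhead $\gamma$, and ratio $\theta$ of block reward to inference spending. His figure of $B$ per block survives exactly in the two regimes that have no subsidy.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Regime & Cost per block $w$ & Social cost per block $\Lambda$\\
\midrule
Bitconia, Fortessia & $B$ & $w=\Lambda=B$\\[4pt]
Pure Duplexia & $\dfrac{(\alpha-1)(1+\theta)}{\alpha\theta}\,B$ & $w<\Lambda<B$\\[10pt]
Mixed Duplexia & $\gamma\Bigl(1-\dfrac1\alpha\Bigr)B$ & $w<\Lambda<B$\\
\bottomrule
\end{tabular}
\caption{The cost of a public fork to a patient attacker.}\label{tab}
\end{table}

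For example, take $\alpha=1.05$, $\gamma=1.3$, $\theta=0.2$, constant demand elasticity $2$, and $\sigma=1/2$. Then $w=2B/7$ and $\Gamma\le5B$. A $100$-block fork, which costs $100B$ at status-quo prices, costs between $28B$ and $34B$.

When $V$ is known and strategies are Markov, we find the exact largest gain that can be deterred, namely $Nw+2(B-w)$ (Proposition~\ref{prop:markov}). With no inference overhead ($\alpha=1$), a patient attacker with $V>2B$ then reverses any number of blocks at \emph{zero} cost.

\subsection{Security and Social Cost}

Let $\Lambda$ be the surplus that the compute economy gives up each period in order to run the chain.

\begin{informal}[Informal; see Theorem~\ref{thm:waste}]
In every regime, $\Lambda=\int_0^1\kappa(\sigma)\,d\sigma$. Hence $w\le\Lambda/(1-\sigma)$ for $\sigma<1$, and $w\le\Lambda$ for a patient attacker.
\end{informal}

The block reward is the right endpoint of a curve whose area is the waste, and a patient attacker pays the left endpoint. Pass shows that Duplexia wastes less than classical proof of work at equal block reward. At equal resistance to a patient, deep public fork, the ranking is reversed (Corollary~\ref{cor:dom}).

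\subsection{Discussion}

\paragraph{What the subsidy buys.}
Pass's theorem is correct at the prices for which it is stated, and $\sigma=1$ recovers it. The subsidy makes \emph{fast} attacks expensive. It protects the ledger against a patient attacker only if something else rejects slow forks, such as checkpoints or the finality rule of \cite{LPS}.

\paragraph{Miners who do not leave.}
The argument does not need every miner to be rational. Suppose that $w>0$ and that some miners stay on the main chain regardless of profit. Theorem~\ref{thm:loyal} gives the exact cost per block whenever it is below $B$. In the example above, a loyal fifth of the hashrate raises it to at most $4B/9$.

\paragraph{Limitations.}
We study reorganizations, not censorship. As in \cite{Pass}, anyone can rent compute and find inference customers at market prices. We do not model difficulty adjustment during the fork, or a victim who fights back with his own money. We do not know whether the term $N/\ln N$ can be improved when $w=0$.

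\subsection{Related Work}

\paragraph{Economics of PoUW.}
Our economy, its regimes and its welfare measure are those of \cite{Pass}. Hull and Sattath \cite{HS} study energy use in a similar market and adopt Pass's attack cost. Bar-On, Komargodski and Weinstein \cite{BKW} study miners whose limited supply of useful tasks makes their costs convex. None of these papers lets prices react to an attack. The view that only wasted work provides security is folklore, and it is the view Pass argues against. Our results give a precise setting in which it holds.

\paragraph{Cheap majority attacks.}
Budish \cite{Bud} and Gans and Halaburda \cite{GH} show that the attacker's own block rewards can cancel his costs. Our attacker collects none. Newman \cite{New} obtains a unique equilibrium by backward induction, for an attacker who commits to bribes of at least one block reward per block. Moroz et al.\ \cite{Mor} allow the attack to raise the rental price of hashrate and study retaliation. Biais et al.\ \cite{Bia} treat forks as a coordination game with many equilibria.

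\paragraph{Driving miners away.}
That the threat of an attack can make miners leave is an old idea. It appears in the death spiral of Kroll, Davey and Felten \cite{KDF}, in denial-of-service attacks \cite{BDoS,PDoS}, and in selfish mining with elastic hashrate \cite{Shi}. We determine what their departure does to the price the attacker pays, in all equilibria. Two ideas in the proof come from game theory: a rival in a race concedes once the leader is sure to finish \cite{HV}, and burning money signals intent \cite{BD}.

\section{Model and Equilibrium Definition}

\subsection{The Compute Economy}

We recall the model of \cite{Pass}. A unit of compute costs $e>0$ per period and has three uses. Mining ($M$) yields one unit of security. Solo inference ($L$) yields one unit of inference. Duplex work ($D$) yields $1/\gamma$ units of security and $1/\alpha$ units of inference, where $\alpha\ge1$ and $\gamma>1$. We assume that $\Delta:=1/\alpha+1/\gamma-1$ is nonzero. Inference demand $\Dem$ is continuous and strictly decreasing, with $\Dem(e)>0$ and inverse $v$.

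Let security sell at price $c$ and inference at price $p$. An outcome is \emph{competitive} if $Q:=L+D/\alpha$ equals $\Dem(p)$ and
\begin{equation}\label{eq:comp}
c\le e,\qquad p\le e,\qquad c/\gamma+p/\alpha\le e,
\end{equation}
with equality for $M$, $L$ and $D$ respectively whenever that activity is used. The \emph{status quo} is a competitive outcome with $S:=M+D/\gamma>0$ and $c=B/S$, where $B>0$. Put $\theta=B/(pQ)$ and $\underline p=\alpha e(1-1/\gamma)$. Apart from two boundary values of $\theta$, which we ignore, Pass shows that the status quo is one of the following.
\begin{itemize}
\item \emph{Bitconia}, if $\Delta<0$: here $D=0$ and $p=e$.
\item \emph{Fortessia}, if $\Delta>0$ and $\theta<\alpha-1$: here $M=0<L$ and $p=e$.
\item \emph{Pure Duplexia}, if $\Delta>0$ and $\alpha-1<\theta<\frac1{\gamma-1}$: here $M=L=0$ and $p=\frac{\alpha e}{1+\theta}\in(\underline p,e)$.
\item \emph{Mixed Duplexia}, if $\Delta>0$ and $\theta>\frac1{\gamma-1}$: here $L=0<M$ and $p=\underline p<e$.
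\end{itemize}
His measure of wasted compute is $W=M+D(1-1/\alpha)$.

\subsection{The Price of Work}

Difficulty stays at its status-quo level, so $xS$ units of security produce blocks at Poisson rate $x$. Let $\kappa(x)=cS$, where $c$ is the security price in a competitive outcome that supplies $xS$ units.

\begin{lemma}\label{lem:price}
Let $x>0$. If $\Delta<0$, then $\kappa(x)=eS$. If $\Delta>0$, then
\[
\kappa(x)=\gamma S\bigl(e-p(x)/\alpha\bigr),
\]
where $p(x)$ is the price in $[\underline p,e]$ at which demand is closest to $\gamma Sx/\alpha$. In both cases $\kappa$ is continuous and nondecreasing, and $\kappa(1)=B$.
\end{lemma}

\begin{proof}
If $\Delta<0$, the first two inequalities in \eqref{eq:comp} make the third strict. So $D=0$, $M>0$ and $c=e$.

Let $\Delta>0$. If $D=0$, then $M,L>0$, so $c=p=e$ and the third inequality fails. Hence $D>0$ and $c=\gamma(e-p/\alpha)$, and \eqref{eq:comp} gives $p\in[\underline p,e]$. If $p>\underline p$, then $M=0$ and $\Dem(p)\ge\gamma Sx/\alpha$. If $p<e$, then $L=0$ and $\Dem(p)\le\gamma Sx/\alpha$. These conditions force $p=p(x)$. Conversely, at this price we obtain a competitive outcome by taking $D=\min\{\gamma Sx,\alpha\Dem(p)\}$ and letting $M$ and $L$ supply what remains.

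Finally, $p(x)$ is continuous and nonincreasing, and the status quo is a competitive outcome with $x=1$.
\end{proof}

Extend $\kappa$ to $0$ by continuity. Put $x_0=\alpha\Dem(e)/(\gamma S)$ if $\Delta>0$, and $x_0=1$ otherwise. Then $\kappa$ is constant on $[0,x_0]$. The attacker is \emph{patient} if $\sigma\le x_0$.

\subsection{The Fork Game}

The game depends on the economy only through $\kappa$. Sections~\ref{sec:main} and~\ref{sec:loyal} hold for any continuous nondecreasing $\kappa\ge0$ with $\kappa(1)=B$. Write
\[
w=\kappa(\sigma),\qquad g=B-w.
\]

The attacker privately knows his \emph{type} $V$, which lies in a set $\mathcal T\subseteq[0,\infty)$. The \emph{state} $n$ is the number of blocks he still has to gain. It starts at $N\ge2$. To reverse a payment with $k$ confirmations, for instance, $N=k+1$. Each round lasts until the next block is found.
\begin{enumerate}
\item The attacker quits, or publicly chooses a speed $a\in[\sigma,1]$.
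\item Miners supply a speed $h\in[0,1-a]$ to the main chain.
\item With probability $a/(a+h)$ the attacker finds the block and $n$ falls by one. Otherwise $n$ rises by one.
\end{enumerate}
In pure Duplexia $\kappa(x)>B$ for $x>1$, so the cap on $h$ follows from free entry. In the other regimes it only prevents indifferent miners from pushing the network above its normal speed.

The attack \emph{succeeds} if the state reaches $0$, and \emph{fails} otherwise. Success pays the attacker $V$. A main-chain block pays $B$ if the attack fails and nothing if it succeeds. Everyone is risk neutral.

The attacker spends $a\kappa(a+h)$ per period, and a round lasts $1/(a+h)$ periods on average. We may therefore charge him $\kappa(a+h)$ for each block he finds, without changing expected payoffs.

\subsection{Equilibrium Definition}

A \emph{history} lists the speeds and winners of past rounds. We include histories in which a main-chain block was found although $h=0$, since a potential entrant must evaluate them. Strategies may depend on the whole history, and the attacker may randomize.

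After each history and speed, miners hold a belief about $V$. Let $f$ be the probability that the attack fails, under this belief and the given strategies, \emph{if the current round ends with a main-chain block}. Such a block is then worth $Bf$.

An \emph{opening of length $j$} consists of $j$ initial rounds, each played at speed $1$ and won by the attacker.

\begin{definition}\label{def:eq}
Strategies and beliefs form an \emph{equilibrium} if the following hold.
\begin{enumerate}
\item \textbf{Optimality.} After every history, every type maximizes his expected future payoff.
\item \textbf{Free entry.} After every history and speed, $Bf\le\kappa(a+h)$, with equality if $h>0$.
\item \textbf{Dominance restriction.} Suppose there has been an opening of length $j$, where $1\le j<N$, and that $\mathcal T$ contains a type $V\ge jB+(N-j)w$. Then all later beliefs are concentrated on such types.
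\end{enumerate}
\end{definition}

The opening costs $jB$, and finishing costs at least $(N-j)w$ more. For the types that condition~3 discards, making the opening is thus strictly worse than never starting, whatever the miners do. This is the standard dominance test for beliefs \cite{CK}.

We do not need Bayes' rule. Our bounds therefore cover every perfect Bayesian equilibrium that satisfies condition~3, under any prior. When $V$ is known, they cover every subgame-perfect equilibrium.

Let $U_V(\eta)$ be the expected future payoff of type $V$ after history $\eta$, and let $U_V$ be his payoff at the start. Both are nonnegative, since he can quit.

\begin{lemma}\label{lem:basic}
Consider a history with state $n\ge1$.
\begin{enumerate}
\item[(i)] A strategy that succeeds with probability $q$ gives type $V$ at most $q(V-nw)$.
\item[(ii)] Let $\pi\in[w,B]$, and suppose that $Bf\le\pi$ whichever speed is chosen. Then the attacker can move to state $n-1$ with certainty at price $\pi$. In particular, he can always do so at price $B$.
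\end{enumerate}
\end{lemma}

\begin{proof}
(i) Success requires at least $n$ blocks, each priced at $w$ or more.

(ii) Choose the largest $a\in[\sigma,1]$ with $\kappa(a)=\pi$. If $h>0$, then $a<a+h\le1$, so $\kappa(a+h)>\pi\ge Bf$. This contradicts free entry, and hence $h=0$.
\end{proof}

In Duplexia, part (ii) says that the attacker can take over the customers whom honest miners would have served.

\section{The Cost of a Public Fork}\label{sec:main}

\subsection{A Bound for All Equilibria}

\begin{theorem}\label{thm:main}
Let $\Gamma=2g\min\{B/w,\ N/\ln N+\sqrt N\}$, where $B/0=\infty$. In every equilibrium, every type satisfies
\[
(V-Nw-\Gamma)^+\ \le\ U_V\ \le\ (V-Nw)^+ .
\]
Types $V<Nw$ never succeed. Types $V>Nw+\Gamma$ attack, and fail with probability at most $\Gamma/(V-Nw)$.
\end{theorem}

\paragraph{Proof overview.}
Ordinary backward induction does not apply. The horizon is infinite, and entry at state $n$ depends on what happens at state $n+1$, which is further from the end. We instead bound the attacker's worst payoff at each state.

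Suppose he can finish cheaply from state $n-1$. From state $n+1$ he can then finish at an extra cost of only $2g$. If $V$ is large, an optimal strategy from $n+1$ must therefore rarely fail. This makes a main-chain block found at state $n$ nearly worthless, so he can finish cheaply from $n$ as well. A short opening convinces the miners that $V$ is large enough.

\begin{lemma}[Unraveling]\label{lem:unravel}
Fix an equilibrium and an integer $j$ with $2\le j<N$. Put $m=N-j$ and $V_0=jB+mw$, and suppose that $\mathcal T$ contains a type $V\ge V_0$. For $0\le n\le m+1$, let
\[
E_n=\sup\ \bigl(V-nw-U_V(\eta)\bigr),
\]
taken over such types and over histories $\eta$ with state $n$ that begin with an opening of length $j$. Then $E_0=0$, and for $1\le n\le m$,
\begin{equation}\label{eq:rec}
E_n\le E_{n-1}+\Bigl(\frac{E_{n-1}+2g}{j-1}-w\Bigr)^+ .
\end{equation}
\end{lemma}

\begin{proof}
At state $0$ the payoff is $V$, so $E_0=0$. For $n\le m+1$ we have
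\begin{equation}\label{eq:slack}
V-nw\ge jB-w\ge(j-1)B,
\end{equation}
so Lemma~\ref{lem:basic}(i) gives $E_n\ge0$. The attacker can always buy one block at price $B$ and then resume his equilibrium strategy. By optimality, $E_n\le E_{n-1}+g$. In particular every $E_n$ is finite.

Fix $1\le n\le m$. Consider one of the above histories with state $n+1$, and let $q$ be the probability that type $V\ge V_0$ succeeds from it. Since $E_{n+1}\le E_{n-1}+2g$, Lemma~\ref{lem:basic}(i) gives
\[
V-(n+1)w-(E_{n-1}+2g)\le q\bigl(V-(n+1)w\bigr).
\]
By \eqref{eq:slack}, it follows that
\[
B(1-q)\le u:=\frac{E_{n-1}+2g}{j-1}.
\]
Beliefs are concentrated on these types. Hence $Bf\le u$ at each of the above histories with state $n$, whichever speed is chosen. By Lemma~\ref{lem:basic}(ii), the attacker can move to state $n-1$ at price $\min\{B,\max\{w,u\}\}\le w+(u-w)^+$. He can then resume his equilibrium strategy, which gives \eqref{eq:rec}.
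\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Lemma~\ref{lem:basic}(i). For the lower bound, fix an integer $j\ge2$. If $j\ge N$, the attacker can run at speed $1$ throughout, so $U_V\ge V-Nw-jg$. If $V<Nw+jg$, the same bound follows from $U_V\ge0$. Otherwise $j<N$ and $V\ge V_0$, and an opening of length $j$ gives
\[
U_V\ge -jB+V-mw-E_m=V-Nw-jg-E_m .
\]
Set $E_m=0$ in the first two cases. It remains to bound $jg+E_m$, and we use two choices of $j$.

If $w>0$, take $j=\lfloor2B/w\rfloor\ge2$. Then $j-1>2g/w$, so induction on \eqref{eq:rec} gives $E_m=0$. Also $jg\le2gB/w$.

For any $w$, take $j=\lceil2N/\ln N\rceil+1$. By \eqref{eq:rec},
\[
E_m+2g\le2g\Bigl(1+\frac1{j-1}\Bigr)^m\le2g\exp\Bigl(\frac N{j-1}\Bigr)\le2g\sqrt N .
\]
Since $jg\le2gN/\ln N+2g$, we get $jg+E_m\le2g(N/\ln N+\sqrt N)$. This proves the lower bound.

Finally, let $q$ be the success probability of type $V$. If $V<Nw$, then $0\le U_V\le q(V-Nw)$ forces $q=0$. If $V>Nw+\Gamma$, then $U_V>0$, so he does not quit at the start. The inequality $V-Nw-\Gamma\le q(V-Nw)$ bounds his failure probability.
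\end{proof}

\begin{remark}[Other reward rules]
The proof uses the value of a main-chain block only through the upper bound $Bf$. It is unchanged under any history-dependent reward that is paid in the token and is worth at most $B$ per block of work.
\end{remark}

\begin{remark}[Partial redemption]
Suppose each fork block pays the attacker $\nu B\le w$ upon success. Put $w'=w-\nu B$, and lower the cutoff in the dominance restriction by $N\nu B$. Theorem~\ref{thm:main} then holds with $Nw'$ in place of $Nw$ and the same $\Gamma$. To see this, replace $V-nw$ throughout by $V+k\nu B-nw'$, where $k$ counts the blocks he has already found. A block bought at price $\pi$ still adds $\pi-w$ to his loss, and \eqref{eq:slack} still holds. In the introductory example, a token that keeps $2/7$ of its value has an attack cost of at most $5B$ at every depth.
\end{remark}

\subsection{Existence and Tightness}

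\begin{proposition}
If $V$ is exponentially distributed with mean at least $B$, there is a perfect Bayesian equilibrium satisfying the dominance restriction in which $U_V=(V-Nw)^+$.
\end{proposition}

\begin{proof}
Miners never enter. At state $n$, type $V$ chooses speed $\sigma$ if $V\ge nw$ and quits otherwise. This is optimal and gives the stated payoff.

Beliefs are the prior conditioned on $V\ge z$. Here $z$ is the largest of the cutoffs imposed so far by condition~3 and the numbers $nw$, over all states $n$ at which the attacker has chosen to mine. This agrees with Bayes' rule. After a main-chain block at state $n$, only types below $(n+1)w\le z+w$ fail. Hence $f\le1-\exp(-w/B)\le w/B$, and staying out satisfies free entry.
\end{proof}

Now let $V$ be known. An equilibrium is \emph{Markov} if strategies depend on past rounds only through the state.

\begin{proposition}\label{prop:markov}
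A Markov equilibrium in which the attacker quits at the start exists if and only if $V\le Nw+2g$. If $V>Nw+2g$, then in every Markov equilibrium he succeeds with probability one, at expected cost at most $Nw+g$. If $V>(N+1)w+2g$, the expected cost is exactly $Nw$.
\end{proposition}

\begin{proof}
\emph{Small $V$.} Let $V\le Nw+2g=(N-2)w+2B$. If $V\le B$, put $m=0$. Otherwise choose $m\in\{1,\dots,N-1\}$ with
\[
(m-1)w+B\le V\le(m-1)w+2B,
\]
which is possible because $w\le B$. The attacker quits above state $m$, uses speed $1$ at $m$, and uses speed $\sigma$ below $m$. Miners choose $h=1-a$ at states $n\ge m$, where $f=1$. They choose $h=0$ below $m$, where $f=0$. So free entry holds.

The attacker's payoff is $V-nw$ below $m$, lies in $[0,B]$ at $m$, and is $0$ above $m$. Blocks cost $B$ at states $n\ge m$ and at least $w$ below, so no one-round deviation is profitable. These payoffs are bounded and nonnegative, so no longer deviation is profitable either.

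\emph{Large $V$.} Let $U(n)$ and $q(n)$ be the payoff and success probability at state $n$ in a Markov equilibrium. We show by induction that $q(n)=1$ whenever $V>nw+2g$. Assume that $q(k)=1$ for all $k<n$. Then $f=0$ at all states up to $n-2$, so Lemma~\ref{lem:basic}(ii) gives $U(n)\ge V-nw-2g>0$. Hence the attacker does not quit at $n$. If $h=0$ almost surely at $n$, then $q(n)=q(n-1)=1$.

Otherwise some optimal speed has $h>0$. Its price is then $u=B(1-q(n+1))\in[w,B]$, and for some $\phi<1$,
\[
U(n)=\phi\,\bigl(U(n-1)-u\bigr)+(1-\phi)\,U(n+1).
\]
Lemma~\ref{lem:basic}(ii) gives $U(n)\ge U(n-1)-u$, so $U(n+1)\ge U(n)>0$. Success from $n+1$ must pass through $n$, so $U(n+1)\le\Pr[\text{reach }n]\,U(n)$. State $n$ is therefore reached almost surely, and $q(n+1)=q(n)$. It follows that $q(n)=\bar\phi+(1-\bar\phi)q(n)$, where $\bar\phi\ge\sigma$ is the attacker's chance of winning the round. Hence $q(n)=1$.

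If $V>Nw+2g$, we conclude that $f=0$ at all states below $N$. The attacker can then finish for $B+(N-1)w=Nw+g$. If $V>(N+1)w+2g$, then $f=0$ at state $N$ too, and he can finish for $Nw$. He cannot succeed for less.
\end{proof}

When $w=0$, always choosing $\sigma$ against miners who never enter is a Markov equilibrium. When $w>0$, the construction for small $V$ works for every $V$, with $m$ unrestricted. So Markov equilibria always exist.

\section{Economic Security and Social Cost}

For an allocation $y=(M,D,L)$, define its surplus relative to an economy with no blockchain:
\[
\Sigma(y)=\int_{\Dem(e)}^{Q}v(z)\,dz+e\Dem(e)-e(M+D+L).
\]
The \emph{social cost} $\Lambda$ is $-\Sigma(y)$ at the status quo. In the notation of \cite{Pass}, $\Lambda=V_{\rm chain}-\Delta SV$.

\begin{theorem}\label{thm:waste}
In every regime,
\[
\Lambda=\int_0^1\kappa(x)\,dx .
\]
In particular, $w\le\Lambda/(1-\sigma)$ for $\sigma<1$. For a patient attacker, $w$ and $\Lambda$ are as in Table~\ref{tab}, and outside mixed Duplexia $w=eW$.
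\end{theorem}

\begin{proof}
Let $y_x$ be a competitive allocation at speed $x$, with prices $c=\kappa(x)/S$ and $p$. For $x=0$ take $M=D=0$, $L=\Dem(e)$ and $p=e$. Put $\Omega(x)=\Sigma(y_x)$, so that $\Omega(0)=0$ and $\Omega(1)=-\Lambda$. For any allocation $y$, with speed $x'$,
\[
\Sigma(y)+\kappa(x)x'
=\Bigl[\int_{\Dem(e)}^Qv+e\Dem(e)-pQ\Bigr]
+M(c-e)+L(p-e)+D\Bigl(\frac c\gamma+\frac p\alpha-e\Bigr).
\]
The bracket is largest at $Q=\Dem(p)$. By \eqref{eq:comp}, the other terms are at most zero, and they vanish at $y_x$. So $y_x$ maximizes this expression. Applying this at two speeds $x<x'$ gives
\[
\kappa(x)(x'-x)\le\Omega(x)-\Omega(x')\le\kappa(x')(x'-x).
\]
Summing over finer and finer partitions of $[0,1]$ proves the identity. Since $\kappa\ge0$ is nondecreasing, $\Lambda\ge(1-\sigma)\kappa(\sigma)$.

For a patient attacker, $w=\kappa(0)$. In Bitconia and Fortessia $x_0\ge1$, so $\kappa=B$ on $[0,1]$ and $w=\Lambda=B$. In Duplexia $p(0)=e>p(1)$, so $\kappa$ is not constant on $[0,1]$ and $w<\Lambda<B$.

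In Bitconia $w=eM=eW$. If $\Delta>0$, then $w=\gamma Se(1-1/\alpha)$, which equals $eW$ when $M=0$. In pure Duplexia $eW=(\alpha-1)eQ$ and $B=\theta\alpha eQ/(1+\theta)$. In mixed Duplexia $B=eS$. These give the entries of the table.
\end{proof}

\begin{corollary}\label{cor:dom}
Consider a Duplexia chain facing a patient attacker, and a Bitconia chain whose block reward $B'$ satisfies $w<B'<\Lambda$. The Bitconia chain has lower social cost. For all large $N$, there is also an interval of types who attack the Duplexia chain in every equilibrium and never succeed against the Bitconia chain in any equilibrium.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:waste}, the Bitconia chain has social cost $B'$ and cost per block $B'$. Apply Theorem~\ref{thm:main} to the types in $(Nw+\Gamma,NB')$. This interval is nonempty for large $N$, because $\Gamma=o(N)$.
\end{proof}

The same inequality applies to Pass's comparison at fixed $\theta$. Whenever Duplexia has lower social cost than Bitconia, its cost per block to a patient attacker is lower by more than the saving.

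\section{Loyal Miners}\label{sec:loyal}

Now suppose that loyal miners supply a fixed speed $\ell\in(0,1)$ to the main chain regardless of profit. The other miners add $h\in[0,(1-a-\ell)^+]$. With $x=a+\ell+h$, the price is $\kappa(x)$ and the attacker wins the round with probability $a/x$. Optimality and free entry are as before. He can no longer avoid setbacks, and the relevant price per block gained is
\[
w_\ell=\inf_{a\in[\sigma,1],\ a>\ell}\ \kappa(a+\ell)\,\frac a{a-\ell}.
\]
We assume that $w>0$ and $w_\ell<B$. The expression tends to infinity as $a\downarrow\ell$, so the infimum is attained at some $a^*>\ell$. Put
\[
\rho=1-\frac w{w_\ell}\in(0,1),\qquad C_0=\frac{w_\ell\,\rho}{1-\rho}.
\]

\begin{lemma}\label{lem:loyal}
From state $n$, whatever the miners do, a strategy that succeeds with probability $q$ gives type $V$ at most $q(V-nw_\ell+C_0)$.
\end{lemma}

\begin{proof}
Consider a round that the main chain wins with probability $t$. The attacker's expected charge is $s=(1-t)\kappa(x)$, and it satisfies
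\begin{equation}\label{eq:two}
s\ge w_\ell(1-2t),\qquad s\ge w_\ell(1-\rho)(1-t).
\end{equation}
The second bound says that $\kappa(x)\ge w$. The first is trivial for $t\ge1/2$. For $t<1/2$ it follows from $s/(1-2t)=\kappa(x)\,a/(a-\ell-h)\ge w_\ell$.

Define a potential by $\Phi(0)=0$ and $\Phi(k)-\Phi(k-1)=w_\ell(1-\rho^{n-k+1})$ for $1\le k\le n$, with $\Phi$ constant from $n$ onward. At a state $k\le n$, write $\lambda=\rho^{n-k}$. The expected decrease of $\Phi$ in the round is
\[
w_\ell\bigl[(1-t)(1-\rho\lambda)-t(1-\lambda)\bigr]
=(1-\lambda)\,w_\ell(1-2t)+\lambda\,w_\ell(1-\rho)(1-t),
\]
which is at most $s$ by \eqref{eq:two}. At states above $n$, the potential does not change in a round.

Since $0\le\Phi\le\Phi(n)$, the expected charge over the first $r$ rounds is at least $\Phi(n)$ times the probability of success by round $r$. Let $r\to\infty$ and use $\Phi(n)\ge nw_\ell-C_0$.
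\end{proof}

Starting a fork is therefore strictly dominated for types below $Nw_\ell-C_0$. In this section the dominance restriction takes the following form: if $\mathcal T$ contains a type $V\ge Nw_\ell-C_0$, then all beliefs are concentrated on such types.

\begin{theorem}\label{thm:loyal}
Assume $w>0$ and $w_\ell<B$. There is a constant $C$, depending only on $\kappa$, $\sigma$ and $\ell$, such that for every $N$, every equilibrium and every type,
\[
\bigl|U_V-(V-Nw_\ell)^+\bigr|\le C .
\]
\end{theorem}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:loyal}. The lower bound is trivial for $V<Nw_\ell-C_0$, so consider only the remaining types. Call a level $m\ge0$ \emph{conceded} if each of these types fails with probability less than $w/B$ from every history with state at most $m$. Level $0$ is conceded.

Suppose that $m$ is conceded. At states below $m$ we have $Bf<w$, so $h=0$. Let the attacker use speed $a^*$ at these states and speed $1$ at all others. Then $h=0$ throughout. The state is a walk with uniformly downward drift, so it reaches $0$ in finite expected time.

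Let $T_k$ be the expected cost of moving from $k$ to $k-1$. Put
\[
\mu=\ell/a^*<1,\qquad b=\frac{\kappa(1+\ell)}{1-\ell}>w_\ell .
\]
For $k\ge m$ we have $T_k=b$. For $k<m$, conditioning on the first round gives $T_k=\kappa(a^*+\ell)+\mu T_{k+1}$. Since $\kappa(a^*+\ell)=(1-\mu)w_\ell$, this yields $T_k-w_\ell=\mu^{m-k}(b-w_\ell)$. Summing over $k$, we find that at any history $\eta$ with state $n\ge m$,
\begin{equation}\label{eq:loyal}
U_V(\eta)\ge V-nw_\ell-(b-w_\ell)\Bigl(n-m+\frac1{1-\mu}\Bigr).
\end{equation}

Put $C_1=(b-w_\ell)\bigl(1+\frac1{1-\mu}\bigr)$, and fix an integer $j>B(C_0+C_1)/(w\,w_\ell)$. Suppose that $n:=m+1\le N-j$. Then $V-nw_\ell+C_0\ge jw_\ell$. By \eqref{eq:loyal} and Lemma~\ref{lem:loyal}, the success probability $q$ from any history with state $n$ satisfies
\[
1-q\le\frac{C_0+C_1}{V-nw_\ell+C_0}\le\frac{C_0+C_1}{jw_\ell}<\frac wB .
\]
So level $m+1$ is conceded. By induction, level $(N-j)^+$ is conceded. Now \eqref{eq:loyal} at the start of the game gives
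\[
U_V\ge V-Nw_\ell-(b-w_\ell)\Bigl(j+\frac1{1-\mu}\Bigr).\qedhere
\]
\end{proof}

In the introductory example $x_0=49/64$. With $\ell=0.2$, the speed $a=0.56$ keeps $a+\ell\le x_0$, so $w_\ell\le\frac27\cdot\frac{0.56}{0.36}B=\frac49B$.

\begin{remark}[Existence]
For known $V$, this game also has a Markov equilibrium. Let the attacker quit at states above $V/w$, which is optimal by Lemma~\ref{lem:basic}(i), and let miners fill the network up to speed $1$ there. At each of the finitely many other states, describe the miners by a number $z_n\in[0,1]$, with $h=(z_n-a-\ell)^+$. Free entry holds for every $a$ if $z_n$ maximizes the concave function $Bfz-\int_0^z\kappa$. Play ends in uniformly bounded expected time. Hence payoffs and failure probabilities are continuous in the $z_n$ and in the attacker's mixed actions, and one-round optimality implies optimality. The Kakutani--Glicksberg theorem \cite{Gli}, applied to these maximizers and the attacker's one-round best replies, gives an equilibrium.
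\end{remark}

\end{document}
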